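# On the convergence of rank-adaptive Dirac–Frenkel tensor trains, uniformly in the order, for nearest-neighbour Schrödinger equations

Claude

*Autonomous unpublished manuscript*

**Abstract** The Dirac–Frenkel principle approximates a differential equation for a tensor of order $d$ by projecting it onto a manifold of tensors of fixed TT rank. In its adaptive form, the rank is raised whenever the projection residual reaches a tolerance. We prove that this method, in continuous time, approximates local observables with ranks independent of $d$, for Schrödinger equations with nearest-neighbour interactions of strength at most $J$. For a normalized initial value of rank one, a final time $T$ and any $R\ge1$, an explicit tolerance keeps all ranks at most $1+R$. Every product observable of norm one on $m$ adjacent modes then has error at most $14e^{3JT}(m+4JT)/R$, and the error in norm is $O(\sqrt{d/R})$ for fixed $JT$. No lower bound on singular values is assumed. The proof rests on a convexity property of the nuclear norms of the unfoldings along the projected flow. We extend the result to Schrödinger equations with smooth nearest-neighbour potentials on the torus, uniformly in the spatial discretization. For equations with dissipative nearest-neighbour terms we obtain convergence in norm with ranks polynomial in $d$.

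**Mathematics Subject Classification** 15A69 · 65L05 · 65L70 · 81Q05

## 1 Introduction

A tensor of order $d$ with mode sizes $n$ has $n^d$ entries, but a tensor train (TT) of rank $r$ needs at most $dnr^2$ parameters. Holtz, Rohwedder and Schneider [12] showed that the tensors of fixed TT rank form a manifold and described its tangent spaces. They proposed to solve high-dimensional differential equations by projecting the right-hand side onto these spaces. This is the Dirac–Frenkel principle, known in physics as the time-dependent variational principle for matrix product states [8, 9]. It promises storage linear in $d$. The promise is kept only if the projected solution is accurate at a rank that does not grow with $d$.

The available analysis does not give this. The quasi-optimality estimates of [2, 15, 19] deteriorate with the smallest retained singular value, which is small in an accurate computation. The estimates for robust integrators [4, 13] avoid this quantity, but assume that the residual of the projection is small. Rank-adaptive variants [5, 7, 8, 11, 16] enforce a small residual by enlarging the manifold, and the question then becomes how often they do so. Singular vectors can turn at a rate inversely proportional to their singular values, so the residual may return very soon after an enlargement. New directions enter with weight zero, so estimates on the decay of singular values do not limit their number. We know of no earlier a priori bound on the resulting ranks beyond the trivial exponential one.

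More is known for methods that do not use the tangent space. For spin chains, explicit constructions give approximations in norm with ranks polynomial in $d$ [20], and approximations of local quantities with ranks independent of $d$ [1]. Rank control for thresholding and step-truncation schemes is studied in [3, 6]. Kim et al. [14] prove that a step-truncation scheme reaches accuracy $\delta$ with ranks $e^{O(JT)}d^5\delta^{-4}$, also for long-range interactions. Thus good approximations exist. What has been open is whether the variational method finds them.

We show that it does, for Schrödinger equations with nearest-neighbour interactions. The rule we analyse is of the kind proposed in [8, 11]: a singular direction of the two-mode residual is added when its singular value reaches a tolerance $\theta$. Nothing is truncated, regularized or randomized. We prove that a solution exists for every initial value, that its ranks are $O(1/\theta)$, and that local product observables have error $O(\theta)$. The constants depend neither on $d$ nor on the mode sizes.

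The main new ingredient is the inequality $\ddot s\ge-6J^2s$ for the sum $s$ of the singular values of any canonical unfolding along the projected flow. The only term of $\ddot s$ that contains inverse singular values is nonnegative. Each new direction raises $\dot s$ by at least $\theta$, while $|\dot s|\le Js$. Hence only boundedly many directions can be added. The bound $|\dot s|\le Js$ is known for the exact flow [14], and the use of a second derivative with a sign is modelled on classical virial arguments.

Section 2 fixes the notation and defines the method, and Sect. 3 states the main result. Section 4 proves the convexity inequality. In Sect. 5 we construct solutions that pass from one manifold to another and count the passages. Section 6 bounds local errors by the residual per bond. This also applies at fixed rank and gives a rigorous form of an assertion made in [8]. Section 7 treats two further classes of equations, and shows by an example that SVD truncation with fixed parameters has no such uniformity in $d$.

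## 2 Tensor trains and the projected equation: notations and definitions

### 2.1 Unfoldings and norms

Let $\mathcal H=\mathbb C^{n_1}\otimes\cdots\otimes\mathbb C^{n_d}$, $d\ge2$, with the Euclidean inner product. *Bond* $i\in\{1,\dots,d-1\}$ separates the modes $1,\dots,i$ from the modes $i+1,\dots,d$. An operator is *one-sided* for bond $i$ if it acts on only one of these two groups.

We write the singular value decomposition of the $i$-th canonical unfolding of $U$, and its *polar factor*, as
$$U=\sum_{a=1}^{r_i(U)}\sigma_a\,x_a\otimes y_a,\quad \sigma_a>0,\qquad G_i(U)=\sum_{a=1}^{r_i(U)}x_a\otimes y_a .$$
The nuclear and spectral norms of this unfolding are $\|U\|_{1,i}=\sum_a\sigma_a$ and $\|U\|_{\infty,i}=\max_a\sigma_a$. For tensors $Y,Z$ and a one-sided operator $B$,
$$|\langle Y,Z\rangle|\le\|Y\|_{\infty,i}\|Z\|_{1,i},\qquad \|BZ\|_{1,i}\le\|B\|\,\|Z\|_{1,i}. \tag{1}$$

Let $X_i$ and $Y_i$ be the spans of the $x_a$ and of the $y_a$, and put $X_0=Y_d=\mathbb C$. These spaces are nested:
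$$X_i\subset X_{i-1}\otimes\mathbb C^{n_i},\qquad Y_i\subset\mathbb C^{n_{i+1}}\otimes Y_{i+1}. \tag{2}$$
We denote the orthogonal projectors onto $X_i$ and $Y_i$ by $P_i$ and $Q_i$. We regard them as one-sided operators on $\mathcal H$, so that $P_iQ_i=Q_iP_i$.

### 2.2 Manifolds and tangent spaces

We use the following results of [12]; for complex tensors see also [10]. The TT rank of $U$ is $\underline r=(r_1(U),\dots,r_{d-1}(U))$. The tensors of a given TT rank form an embedded analytic submanifold $\mathbb T_{\underline r}$ of $\mathcal H$, whose tangent space at $U$ is
$$\mathcal T_U=\sum_{k=1}^d X_{k-1}\otimes\mathbb C^{n_k}\otimes Y_k. \tag{3}$$

We also need the larger manifold $\mathbb M_i$ on which only the rank $r_i$ is prescribed. It is a manifold of matrices of fixed rank, and its tangent space is the kernel of $(I-P_i)(I-Q_i)$. The maps $P_i$, $Q_i$, $G_i$ and $\|\cdot\|_{1,i}$ are real analytic on $\mathbb M_i$.

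### 2.3 Nearest-neighbour equations and their residuals

We consider
$$\dot u=Lu,\qquad u(0)=U_0,\qquad L=\sum_{i=1}^{d-1}\ell_i, \tag{4}$$
where $\|U_0\|=1$ and $\ell_i$ acts on the modes $i$ and $i+1$. If all $\ell_i$ are skew-Hermitian, we call (4) a *Schrödinger equation*. Its Hamiltonian is $\mathrm iL$.

The strength of an interaction is measured by
$$\|\ell\|_\pi=\inf\Big\{\sum_k\|A_k\|\|B_k\| : \ell=\sum_kA_k\otimes B_k\Big\},$$
and $J>0$ denotes a common bound for the $\|\ell_i\|_\pi$. For modes of size $n$ one has $\|\ell\|\le\|\ell\|_\pi\le n^2\|\ell\|$. By (1),
$$\|\ell_jZ\|_{1,i}\le J\|Z\|_{1,i}\qquad\text{for all } i,j. \tag{5}$$

The *residual at bond $i$* is
$$g_i(U)=(I-P_i)(I-Q_i)\,\ell_iU .$$
Its singular values are always those of its $i$-th unfolding. The following decomposition is well known [9, 11]. We include the proof because its details are used later.

**Lemma 1** *Let $E_i=X_{i-1}\otimes\mathbb C^{n_i}\otimes\mathbb C^{n_{i+1}}\otimes Y_{i+1}$.*

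(a) *We have $g_i\in E_i$, and $g_i\perp BU$ for every $B$ that is one-sided for bond $i$.*

(b) *The space $E_j$ lies in the range of $Q_i$ if $j<i$, and in the range of $P_i$ if $j>i$. The $g_i$ are mutually orthogonal.*

(c) *We have $g_i\perp\mathcal T_U$ and $\ell_iU-g_i\in\mathcal T_U$.*

*Proof* By (2), $E_i$ contains $U$ and is invariant under $\ell_i$, $P_i$ and $Q_i$. Hence $g_i\in E_i$. The tensor $BU$ lies in the range of $P_i$ or of $Q_i$, and $P_ig_i=Q_ig_i=0$. This proves (a).

The inclusions in (b) follow from (2), and they imply the orthogonality.

The $k$-th summand of (3) lies in the range of $Q_i$ for $k\le i$ and in that of $P_i$ for $k>i$. Thus $g_i\perp\mathcal T_U$. Finally, $\ell_iU-g_i\in P_iE_i+Q_iE_i$, and these two spaces are summands of (3). □

The Dirac–Frenkel equation replaces $LU$ by its orthogonal projection onto $\mathcal T_U$. By Lemma 1 it reads
$$\dot U=LU-\sum_{i=1}^{d-1}g_i(U). \tag{6}$$
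A *solution of (6)* on an interval is understood to be continuously differentiable and to stay in one manifold $\mathbb T_{\underline r}$.

### 2.4 Adapted solutions

Fix a tolerance $\theta>0$. Write the singular value decomposition of the residual as $g_i(U)=\sum_a\gamma_a\,\xi_a\otimes\eta_a$, with $\gamma_1\ge\gamma_2\ge\cdots$, and put
$$m_i(U)=\#\{a:\gamma_a\ge\theta\},\qquad \Gamma_i(U)=\sum_{a\le m_i(U)}\xi_a\otimes\eta_a .$$

A continuous curve $U:[0,T]\to\mathcal H$ with $U(0)=U_0$ is a *$\theta$-adapted solution* if there are times $0=t_0<\dots<t_N=T$ such that, for all $k<N$ and all bonds $i$:

1. On $(t_k,t_{k+1})$, the curve solves (6) and $\|g_i(U(t))\|_{\infty,i}\le\theta$.
2. As $t\downarrow t_k$,
$$G_i(U(t))\longrightarrow G_i(U(t_k))+\Gamma_i(U(t_k)). \tag{7}$$

Condition (7) says that the singular directions which appear at time $t_k$ are exactly those in which the residual is at least $\theta$. They enter with weight zero. Since $\|G_i\|^2=r_i$, the rank just after $t_k$ is $r_i(U(t_k))+m_i(U(t_k))$. A rank decreases only when a singular value reaches zero.

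## 3 Convergence uniformly in the order: main result

Put
$$S=\max_i\|U_0\|_{1,i},\qquad \varepsilon=\big(\theta JSe^{JT}\big)^{1/2}.$$
We have $S\le\max_i r_i(U_0)^{1/2}$, and $S=1$ for an initial value of rank one. For a Hermitian operator $O$ let
$$\operatorname{err}_O(t)=\big|\langle U(t),OU(t)\rangle-\langle u(t),Ou(t)\rangle\big| .$$
We call $O$ a *product observable* if it is a tensor product of Hermitian operators on single modes.

**Theorem 1** (Convergence of the adaptive method) *Let (4) be a Schrödinger equation with $\|\ell_i\|_\pi\le J$, and let $T,\theta>0$.*

(a) *For every $U_0$ of norm one there is a $\theta$-adapted solution on $[0,T]$.*

*Every such solution conserves norm and energy and satisfies the following for $0\le t\le T$.*

(b) *At every bond, $\|g_i(U(t))\|\le\varepsilon$ for $t\notin\{t_0,\dots,t_N\}$, and for all $t$*
$$r_i(U(t))\le r_i(U_0)+\frac{7JSe^{JT}}{\theta}. \tag{8}$$

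(c) *If the Hermitian operator $O$ acts on $m$ adjacent modes, then*
$$\operatorname{err}_O(t)\le6T\varepsilon\,(m+22JT+2)^{1/2}\,\|O\|. \tag{9}$$
*If $O$ is moreover a product observable, then*
$$\operatorname{err}_O(t)\le\frac{2\theta}{J}\,Se^{2JT}(m+4JT)\,\|O\|. \tag{10}$$

(d) *The error in norm satisfies $\|U(t)-u(t)\|\le T\varepsilon\sqrt{d-1}$.*

*Remark 1* Given $R\ge1$, choose $\theta=7JSe^{JT}/R$. Then no rank grows by more than $R$, and (10) and (d) give
$$\operatorname{err}_O(t)\le\frac{14S^2e^{3JT}(m+4JT)}{R}\,\|O\|,\qquad \|U(t)-u(t)\|\le3JTSe^{JT}\sqrt{\frac{d-1}{R}} .$$
For fixed $J$, $T$, $m$ and bounded initial ranks, accuracy $\delta$ in product observables thus needs ranks $O(1/\delta)$. With bounded mode sizes the storage is then linear in $d$. Accuracy $\delta$ in norm needs ranks $O(d/\delta^2)$.

*Remark 2* We do not assert that adapted solutions are unique. The estimates hold for all of them. Interactions of finite range are covered after adjacent modes have been grouped, with the method applied to the grouped tensor.

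## 4 The nuclear norm along the projected flow

Fix a bond $i$ and define, for every tensor $U$,
$$s_i=\|U\|_{1,i},\qquad p_i=\operatorname{Re}\langle G_i(U),\ell_iU\rangle,\qquad q_i=\sum_{j\ne i}\operatorname{Re}\langle G_i(U),\ell_jU\rangle .$$
By (1) and (5), $|p_i|\le Js_i$.

If $B$ acts to the left of bond $i$ and $\mathbf U$ is the $i$-th unfolding of $U$, then
$$\langle G_i(U),BU\rangle=\operatorname{tr}\big(B(\mathbf U\mathbf U^*)^{1/2}\big), \tag{11}$$
and a corresponding formula holds on the right. Hence $q_i$ is continuous on all of $\mathcal H$, and it vanishes for Schrödinger equations. The function $p_i$ is smooth on $\mathbb M_i$, but may jump where $r_i$ changes. We write $D$ for derivatives on $\mathbb M_i$.

**Lemma 2** *For arbitrary $\ell_j$ with $\|\ell_j\|_\pi\le J$, every solution of (6) satisfies*
$$\dot s_i=p_i+q_i,\qquad \dot p_i\ge-2J^2s_i+\sum_{j\ne i}Dp_i[\ell_jU]. \tag{12}$$

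*Proof* Write $G=G_i$. By (1),
$$s_i(V)\ge\operatorname{Re}\langle G(U),V\rangle\quad\text{for all }V,\text{ with equality for }V=U. \tag{13}$$
Therefore $Ds_i[Z]=\operatorname{Re}\langle G(U),Z\rangle$. Since $G(U)\in X_i\otimes Y_i\subset\mathcal T_U$ is orthogonal to all residuals, the first formula follows.

For the second, put $Z_i=\ell_iU-g_i$, so that
$$\dot U=Z_i+\sum_{j\ne i}\ell_jU-\sum_{j\ne i}g_j .$$
By Lemma 1, every term on the right is tangent to $\mathbb M_i$. We treat the residuals and $Z_i$ in turn.

*The residuals at other bonds do not contribute.* Let $j<i$. The tensor $U+\tau g_j$ lies in the range of $Q_i$, and hence in $\mathbb M_i$ for small real $\tau$. The reflection $2P_j-I$ is a unitary operator on the modes $1,\dots,j$. It is one-sided for bond $i$ and commutes with $\ell_i$, so it leaves the function $p_i$ invariant. It also maps $U+\tau g_j$ to $U-\tau g_j$. Thus $\tau\mapsto p_i(U+\tau g_j)$ is even, and $Dp_i[g_j]=0$. For $j>i$ the same argument applies with $2Q_j-I$.

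*The curvature term is nonnegative.* We have
$$Dp_i[Z_i]=\operatorname{Re}\langle DG[Z_i],Z_i+g_i\rangle+\operatorname{Re}\langle G(U),\ell_iZ_i\rangle .$$
The map $G$ takes $\mathbb M_i$ to itself, and $\mathbb M_i$ has the same tangent space at $G(U)$ as at $U$. Hence $DG[Z_i]\perp g_i$. By (13), $\operatorname{Re}\langle G(V)-G(U),V-U\rangle\ge0$ for all $U,V$. Letting $V$ approach $U$ within $\mathbb M_i$ gives $\operatorname{Re}\langle DG[Z_i],Z_i\rangle\ge0$.

Finally $\|Z_i\|_{1,i}\le2Js_i$, so the remaining term is at least $-2J^2s_i$. □

**Theorem 2** (Convexity inequality) *For a Schrödinger equation with $\|\ell_j\|_\pi\le J$, every solution of (6) satisfies, at every bond,*
$$\dot s_i=p_i,\qquad|\dot s_i|\le Js_i,\qquad\ddot s_i\ge-6J^2s_i .$$

*Proof* The first two statements follow from $q_i=0$. For $j\ne i$, the operator $e^{\tau\ell_j}$ is unitary and one-sided, so $G_i(e^{\tau\ell_j}U)=e^{\tau\ell_j}G_i(U)$. Differentiation gives
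$$Dp_i[\ell_jU]=\operatorname{Re}\langle G_i(U),[\ell_i,\ell_j]U\rangle. \tag{14}$$
This vanishes unless $j=i\pm1$. In each of these two cases its modulus is at most $2J^2s_i$ by (5). Now apply (12). □

## 5 Passing from one manifold to another

In this section we do not require the $\ell_j$ to be skew-Hermitian. We use only the following property, which Theorem 2 supplies for Schrödinger equations.

**(K)** For every bounded subset of $\mathcal H$ there is a constant $K$ such that $\dot p_i\ge-K$ for all $i$, along all solutions of (6) in that set.

Solutions of (6) satisfy $\|\dot U\|\le\|L\|\|U\|$. On bounded time intervals they are therefore bounded and Lipschitz continuous, and they do not reach zero.

### 5.1 Leaving a manifold

Equation (6) is singular at the moment when new directions enter. The next lemma shows that it can still be solved there.

**Lemma 3** *Assume (K). Let $U_*\ne0$ have TT rank $\underline r$, and let $\underline m=(m_i(U_*))_i$. There are $\delta>0$ and a continuous curve $U$ on $[0,\delta]$, with $U(0)=U_*$, which solves (6) in $\mathbb T_{\underline r+\underline m}$ on $(0,\delta]$ and satisfies (7) at $t=0$. Moreover, $\|g_i(U(t))\|_{\infty,i}<\theta$ for all $i$ and all small $t>0$.*

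*Proof* In this proof $g_i$, $\Gamma_i$, $m_i$, $\gamma_a$, $\xi_a$ and $\eta_a$ without an argument refer to $U_*$. If $m_i>0$, then $\gamma_{m_i}\ge\theta>\gamma_{m_i+1}$, where missing singular values count as zero.

*Step 1: approximate initial values.* We construct $U^\nu\in\mathbb T_{\underline r+\underline m}$ with
$$U^\nu\to U_*,\qquad G_i(U^\nu)\to G_i(U_*)+\Gamma_i\quad\text{for all }i. \tag{15}$$
Start from $V=U_*$ and treat the bonds with $m_i>0$ one after another. At bond $i$, let $\hat g$ consist of the first $m_i$ terms of the singular value decomposition of $g_i(V)$. Replace $V$ by $V+\tau\hat g$ with $\tau>0$.

This raises $r_i$ by $m_i$ and adds the polar factor of $\hat g$ to $G_i$. The new tensor lies in the space $E_i$ of $V$, so for small $\tau$ the other ranks are unchanged. By continuity on $\mathbb M_j$, the quantities $G_j$ and $g_j$ with $j\ne i$ change arbitrarily little. In particular, the singular value gaps at the bonds not yet treated persist. Taking the successive $\tau$ small enough gives (15).

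*Step 2: the new directions stay in place.* Let $U^\nu(t)$ be the maximal solution of (6) in $\mathbb T_{\underline r+\underline m}$ that starts at $U^\nu$. We write $o(1)$ for quantities that tend to zero as $t+1/\nu\to0$, with $t\ge0$ in the interval of existence. Thus $U^\nu(t)=U_*+o(1)$.

At bond $i$, the singular values of $U^\nu(t)$ split into $r_i$ large and $m_i$ small ones. Split the polar factor accordingly as $G^++G^-$. Then $G^+=G_i(U_*)+o(1)$. The singular vectors $x,y$ of a small singular value are orthogonal, up to $o(1)$, to the spaces $X_i,Y_i$ of $U_*$. At $U_*$, the operator $(I-P_i)(I-Q_i)$ maps both $LU_*$ and $\ell_iU_*$ to $g_i$. Hence
$$\langle x\otimes y,LU^\nu(t)\rangle=\langle x\otimes y,g_i\rangle+o(1), \tag{16}$$
and the same holds with $\ell_i$ in place of $L$. It follows that
$$p_i(U^\nu(t))=p_i(U_*)+\operatorname{Re}\langle G^-,g_i\rangle+o(1).$$
On the other hand, (K) and (15) give
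$$p_i(U^\nu(t))\ge p_i(U^\nu)-Kt=p_i(U_*)+\sum_{a\le m_i}\gamma_a+o(1).$$

Suppose $m_i>0$. The numbers $c_a=\operatorname{Re}\langle G^-,\xi_a\otimes\eta_a\rangle$ satisfy $|c_a|\le1$ and $\sum_a|c_a|\le m_i$ by (1). Therefore
$$\sum_{a\le m_i}\gamma_a-\operatorname{Re}\langle G^-,g_i\rangle\ \ge\ (\gamma_{m_i}-\gamma_{m_i+1})\sum_{a\le m_i}(1-c_a)\ =\ \tfrac12(\gamma_{m_i}-\gamma_{m_i+1})\|G^--\Gamma_i\|^2 .$$
The left side is at most $o(1)$ by the two preceding formulas. We conclude that $G^-=\Gamma_i+o(1)$, and so
$$G_i(U^\nu(t))=G_i(U_*)+\Gamma_i+o(1). \tag{17}$$
This also holds when $m_i=0$.

*Step 3: the new singular values grow.* The solution is real analytic in $t$, so its singular values and vectors can be chosen analytic. For a small singular value $\sigma$ with vectors $x,y$, the tensor $x\otimes y$ lies in the tangent space (3). Hence $\dot\sigma=\operatorname{Re}\langle x\otimes y,LU^\nu(t)\rangle$.

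Moreover $x\otimes y=(xx^*\otimes I)G^-=(xx^*\otimes I)\Gamma_i+o(1)$. Taking norms gives $\sum_{a\le m_i}|\langle x,\xi_a\rangle|^2=1+o(1)$. With (16) we obtain
$$\dot\sigma=\sum_{a\le m_i}\gamma_a|\langle x,\xi_a\rangle|^2+o(1)\ge\theta+o(1).$$

Consequently there is $\delta>0$ such that, for all large $\nu$ and $t\le\delta$, the small singular values satisfy $\sigma(t)\ge\sigma(0)+\theta t/2$ and the large ones stay away from zero. The solutions thus exist on $[0,\delta]$.

By the Arzelà–Ascoli theorem, a subsequence converges uniformly to a curve $U$ with $U(0)=U_*$. On each interval $[\delta',\delta]$ with $\delta'>0$, all these curves lie in one compact subset of $\mathbb T_{\underline r+\underline m}$. Hence $U$ solves (6) on $(0,\delta]$, and (17) yields (7).

Finally, $P_i$ and $Q_i$ are continuous functions of $G_i$. So (7) implies $g_i(U(t))\to\sum_{a>m_i}\gamma_a\,\xi_a\otimes\eta_a$ as $t\downarrow0$, and this limit has spectral norm less than $\theta$. □

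### 5.2 Counting the new directions

**Lemma 4** *Assume (K). Let $U$ be a $\theta$-adapted solution on $[0,T]$, and suppose that $\dot p_i\ge-\kappa(t)$ between the times $t_k$, with $\kappa$ integrable. Then*
$$\theta\sum_{k<N}m_i(U(t_k))\le p_i(U(T))-p_i(U_0)+\int_0^T\kappa(t)\,dt. \tag{18}$$

*Proof* By (7) and $\langle\Gamma_i,\ell_iU\rangle=\langle\Gamma_i,g_i\rangle\ge\theta m_i$,
$$\lim_{t\downarrow t_k}p_i(U(t))\ge p_i(U(t_k))+\theta\,m_i(U(t_k)). \tag{19}$$

Now let $t_*=t_{k+1}$ and $U_*=U(t_*)$. By (K), the function $p_i(U(t))+Kt$ is nondecreasing on $(t_k,t_*)$. It is bounded, so $p_i(U(t))$ has a limit $p^-$ as $t\uparrow t_*$. We claim that
$$p^-\le p_i(U_*), \tag{20}$$
even if the rank drops at $t_*$.

Let $\tilde G(t)$ be the part of $G_i(U(t))$ that belongs to the $r_i(U_*)$ largest singular values. It lies in $\mathcal T_{U(t)}$ and tends to $G_i(U_*)$. Since $\dot U$ is bounded,
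$$\lim_{t\uparrow t_*}\operatorname{Re}\langle G_i(U_*),\dot U(t)\rangle=\lim_{t\uparrow t_*}\operatorname{Re}\langle\tilde G(t),LU(t)\rangle=p_i(U_*)+q_i(U_*).$$
By (12) and (13),
$$\int_t^{t_*}(p_i+q_i)\,dt'=s_i(U_*)-s_i(U(t))\le\int_t^{t_*}\operatorname{Re}\langle G_i(U_*),\dot U\rangle\,dt' .$$
Divide by $t_*-t$ and let $t\uparrow t_*$. As $q_i$ is continuous, (20) follows.

Integrating $\dot p_i\ge-\kappa$ over each interval and using (19) and (20) gives (18). □

### 5.3 Proof of Theorem 1(a) and (b)

For (a) we use only (K). Suppose the solution has been constructed up to $t_k<T$, and apply Lemma 3 at $U(t_k)$. Let $t_{k+1}\le T$ be the supremum of the times up to which the resulting curve continues in its manifold with all $\|g_i\|_{\infty,i}<\theta$. Then $t_{k+1}>t_k$. The curve has a limit at $t_{k+1}$ because it is Lipschitz continuous.

If $t_{k+1}<T$, there are two possibilities. Either the limit has a smaller rank at some bond, or it lies in the same manifold and some residual has reached spectral norm $\theta$. In the second case the next application of Lemma 3 adds a direction.

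By Lemma 4 with $\kappa=K$, the number of added directions is bounded independently of $k$. The number of rank drops is at most this number plus $\sum_ir_i(U_0)$. So the construction reaches $T$ in finitely many steps, which proves (a).

Now let $U$ be any adapted solution of a Schrödinger equation. The space $\mathcal T_U$ is complex linear and contains $U$. Hence $\operatorname{Re}\langle U,\dot U\rangle=0$ and $\operatorname{Re}\langle\mathrm iLU,\dot U\rangle=0$, so norm and energy are conserved.

Theorem 2 and the continuity of $s_i$ give
$$s_i(U(t))\le Se^{Jt}. \tag{21}$$
It follows that $\|g_i\|^2\le\|g_i\|_{\infty,i}\|g_i\|_{1,i}\le\theta Js_i\le\varepsilon^2$ between the times $t_k$.

Lemma 4 with $\kappa(t)=6J^2Se^{Jt}$ yields
$$\theta\sum_{k<N}m_i(U(t_k))\le JSe^{JT}+JS+6JS(e^{JT}-1)\le7JSe^{JT}.$$
The rank increases only through (7), so (8) follows. □

## 6 Local error estimates

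The classical a posteriori estimate [18] bounds the error by the full residual, which can be of order $\sqrt d$ times the residual per bond. By Lemma 1(a), however, an observable is not affected by the residuals at bonds outside its support. We combine this with the finite speed of propagation of the exact flow [17]. The next theorem does not depend on how the ranks are chosen, and so it includes the method at fixed rank.

**Theorem 3** (Local a posteriori estimate) *Let (4) be a Schrödinger equation with $\|\ell_i\|_\pi\le J$. Let $U$ be continuous on $[0,T]$, with $U(0)=U_0$, and solve (6) on the open intervals of a finite partition. Let the Hermitian operator $O$ act on $m$ adjacent modes.*

(a) *If $\|g_i\|\le\varepsilon$ at all bonds on these intervals, for some $\varepsilon>0$, then (9) holds.*

(b) *If $\|g_i\|_{\infty,i}\le\theta$ at all bonds on these intervals and $O$ is a product observable, then (10) holds.*

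*Proof* Both bounds increase with $T$, so it suffices to consider $t=T$. As in Sect. 5.3, the norm is conserved and (21) holds.

Put $O_t=e^{-tL}Oe^{tL}$. Differentiating $\langle U(t),O_{T-t}U(t)\rangle$ and using (6) gives
$$\operatorname{err}_O(T)\le2\int_0^T\Big|\sum_j\langle g_j,O_tU\rangle\Big|\,dt, \tag{22}$$
where $U$ and the $g_j$ are evaluated at time $T-t$.

We first derive the Lieb–Robinson estimate in the form we need. Let $O$ act on the modes in $[a_0,b_0]$. For $[a,b]\supset[a_0,b_0]$, define $O_t^{[a,b]}$ like $O_t$, but keeping only the $\ell_j$ with $a\le j<b$. This operator acts on the modes in $[a,b]$. Duhamel's formula gives
$$\|O_t^{[a,b+1]}-O_t^{[a,b]}\|\le\int_0^t\|[O_\tau^{[a,b]},\ell_b]\|\,d\tau .$$
For $b=b_0$ the integrand is at most $2J\|O\|$. For $b>b_0$ we may subtract $O_\tau^{[a,b-1]}$ inside the commutator, since it commutes with $\ell_b$. By induction,
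$$\|O_t^{[a,b_0+k]}-O_t^{[a,b_0+k-1]}\|\le\frac{(2Jt)^k}{k!}\|O\|\qquad(k\ge1). \tag{23}$$
The same holds for enlargements to the left.

(a) Let $O^{(k)}_t$ be the operator belonging to $[a_0-k,b_0+k]\cap[1,d]$. If $B$ acts on this interval, Lemma 1(a) and (b) give
$$\Big|\sum_j\langle g_j,BU\rangle\Big|\le\varepsilon\,(m+2k)^{1/2}\|B\| .$$
Set $k_0=\lceil11JT\rceil$ and $\lambda=m+2k_0\le m+22JT+2$. For $k>k_0$, (23) implies
$$\|O_t^{(k)}-O_t^{(k-1)}\|\le2(2eJT/k)^k\|O\|\le2^{1-k}\|O\| .$$
Write $O_t$ as $O_t^{(k_0)}$ plus these differences. The integrand in (22) is then at most
$$\varepsilon\|O\|\Big(\sqrt\lambda+\sum_{l\ge1}2^{-l}\sqrt{\lambda+2l}\Big)\le\varepsilon\|O\|\sqrt\lambda\Big(1+\sum_{l\ge1}2^{-l}(1+l/2)\Big)=3\varepsilon\|O\|\sqrt\lambda .$$
This proves (9).

(b) We now pair the spectral norm of $g_j$ with a nuclear norm. The operator $e^{\tau(L-\ell_j)}$ preserves $\|\cdot\|_{1,j}$. By (5) and the Lie product formula,
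$$\|e^{\pm\tau L}Z\|_{1,j}\le e^{J\tau}\|Z\|_{1,j}\qquad(\tau\ge0).$$
Let $s=\max_js_j(U)$. Since $O$ is a product, each of the $m-1$ bonds inside $[a_0,b_0]$ contributes at most $\theta e^{2Jt}\|O\|s$ to the sum in (22).

For a bond $j=b_0+k$ with $k\ge0$, Lemma 1(a) allows us to replace $O_t$ by
$$O_t-O_t^{[1,j]}=\int_0^te^{-\tau L}\,[O^{[1,j]}_{t-\tau},\ell_j]\,e^{\tau L}\,d\tau .$$
By (23), the commutator equals $[B,\ell_j]$ for an operator $B$ acting to the left of bond $j$ with $\|B\|\le(2J(t-\tau))^k\|O\|/k!$. Summing over $k$, these bonds contribute at most
$$\theta\|O\|s\int_0^t2J\,e^{2J\tau}e^{2J(t-\tau)}\,d\tau=2Jt\,\theta e^{2Jt}\|O\|s .$$
The bonds $j<a_0$ obey the same bound.

By (21) we have $s\le Se^{J(T-t)}$. So the integrand in (22) is at most $\theta S(m+4JT)e^{J(T+t)}\|O\|$, and integration gives (10). □

Theorem 1(c) follows from Theorem 3 and Theorem 1(b).

For Theorem 1(d), the error $U-u$ satisfies the linear equation in (4) with initial value zero and source $-\sum_ig_i$. By orthogonality, the source has norm at most $\varepsilon\sqrt{d-1}$. Since $\|e^{tL}\|\le1$, the claim follows. This completes the proof of Theorem 1. □

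## 7 Further equations and an example

### 7.1 Schrödinger equations on the torus

Theorem 1 would give poor constants for a discretized Laplacian, whose norm grows under refinement. This can be avoided. Consider
$$\mathrm i\,\partial_tu=-\Delta u+\sum_{i=1}^{d-1}V_i(x_i,x_{i+1})\,u\qquad\text{on }(\mathbb R/2\pi\mathbb Z)^d,$$
with real potentials whose Fourier coefficients satisfy
$$\sum_{k,l}|\hat V_i(k,l)|\,(1+|k|+|l|)^2\le J. \tag{24}$$
A Fourier–Galerkin discretization with finitely many frequencies in each variable gives $L=\sum_ja_j+\sum_i\ell_i$. Here $a_j$ represents $\mathrm i\partial_j^2$, and $\ell_i$ represents $-\mathrm iV_i$.

Let $W_j$ be the Fourier multiplier $1+|k|$ in mode $j$, and redefine
$$S=\max_i\ \max_{j\in\{i,i+1\}}\|W_jU_0\|_{1,i}.$$
For an initial value of rank one, $S$ is bounded by a constant times the largest $H^1$ norm of its normalized factors.

**Theorem 4** *Under (24), Theorem 1 holds for every such discretization, with this $S$ and with (8) replaced by*
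$$r_i(U(t))\le r_i(U_0)+(7J+1)Se^{2JT}/\theta .$$
*Here $u$ is the solution of the discretized equation. The constants do not depend on the discretization.*

*Proof* Absorbing the $a_j$ into the $\ell_i$ changes neither $g_i$ nor $p_i$. Existence and conservation therefore follow from Theorem 1.

For the estimates we keep the $a_j$ separate. Expanding $V_i$ in its Fourier series, we obtain from (24), for $j\in\{i,i+1\}$,
$$\|\ell_i\|_\pi\le J,\qquad\|W_j\ell_iW_j^{-1}\|_\pi\le J,\qquad\|[\ell_i,a_j]W_j^{-1}\|_\pi\le J .$$
The $a_j$ are skew-Hermitian and one-sided, so (21) is unchanged. They contribute to $\dot p_i$ as in (14). With $w_j=\|W_jU\|_{1,i}$ this gives
$$\dot p_i\ge-6J^2s_i-J(w_i+w_{i+1}).$$

For $j\in\{i,i+1\}$, the tensor $W_jG_i(W_jU)$ lies in the $j$-th summand of (3). It is thus orthogonal to all residuals, and
$$\dot w_j=\operatorname{Re}\big\langle G_i(W_jU),(W_jLW_j^{-1})W_jU\big\rangle .$$
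All terms of $W_jLW_j^{-1}$ are skew-Hermitian and one-sided, apart from those coming from $\ell_{j-1}$ and $\ell_j$. By (11), $\dot w_j\le2Jw_j$, so $w_j\le Se^{2Jt}$. The right side of (18) therefore increases by at most $Se^{2JT}$, which proves the rank bound.

In the proof of Theorem 3, keep all the $a_j$ in every restricted generator. They do not enlarge supports, so the error estimates are unchanged. □

### 7.2 Dissipative equations

Suppose now that $\ell_i+\ell_i^*\le0$ for every $i$. An example is the gradient flow of a quadratic functional that is a sum of nonnegative nearest-neighbour terms. In this setting we obtain convergence in norm, with ranks polynomial in $d$.

**Theorem 5** *Let $\ell_i+\ell_i^*\le0$ and $\|\ell_i\|_\pi\le J$ for all $i$, and let $S,\varepsilon$ be as in Sect. 3. A $\theta$-adapted solution exists on $[0,T]$. Every such solution satisfies $\|U(t)-u(t)\|\le T\varepsilon\sqrt{d-1}$, and its largest rank $\bar r_i$ at bond $i$ satisfies*
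$$\bar r_i\le r_i(U_0)+\frac{7dJSe^{JT}}{\theta}\log_2(2\bar r_i).$$
*For fixed $J$, $T$ and bounded initial ranks, an absolute error $\delta\le1$ thus needs ranks $O(d^2\delta^{-2}\log(d/\delta))$.*

*Proof* By (11) we have $q_i\le0$, so (21) remains valid. It remains to estimate the terms $Dp_i[\ell_jU]$ in (12). By symmetry we may assume $j<i$.

Write the $i$-th unfolding of $U$ as $X\Sigma Y^*$, of rank $r$, and put $C=X^*\ell_jX$. Differentiating the polar decomposition gives
$$DG_i[\ell_jU]=(I-XX^*)\ell_jXY^*+X\Omega Y^*,\qquad\Omega\Sigma+\Sigma\Omega=C\Sigma-\Sigma C^* .$$
Thus $\Omega=M\circ C-(M\circ C)^*$, where $\circ$ is the entrywise product and $M_{ab}=\sigma_b/(\sigma_a+\sigma_b)$.

Consider a block of indices on which $\sigma_a\ge c\ge\sigma_b$. The formula
$$M_{ab}=\int_0^\infty e^{-\tau\sigma_a}\,\sigma_be^{-\tau\sigma_b}\,d\tau$$
shows that entrywise multiplication by $M$ does not increase the spectral norm of this block. On the transposed block it increases the norm by a factor of at most two, because $M_{ba}=1-M_{ab}$.

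Order the singular values and halve the index set repeatedly. The off-diagonal blocks of one level occupy disjoint rows and disjoint columns. Hence
$$\|M\circ C\|\le\big(\tfrac12+2\lceil\log_2r\rceil\big)\|C\|,\qquad\|DG_i[\ell_jU]\|_{\infty,i}\le(2+4\lceil\log_2r\rceil)J .$$
Since $Dp_i[\ell_jU]=\operatorname{Re}\langle DG_i[\ell_jU],\ell_iU\rangle+\operatorname{Re}\langle G_i,\ell_i\ell_jU\rangle$, it follows that $|Dp_i[\ell_jU]|\le7\log_2(2r)J^2s_i$. By (12),
$$\dot p_i\ge-7(d-1)\log_2(2r)\,J^2s_i .$$

As $r\le\dim\mathcal H$, this proves (K), and existence follows from Sect. 5.3. Lemma 4 with $r\le\bar r_i$ gives the rank bound. The error bound is proved as in Theorem 1(d), since $e^{tL}$ is a contraction. □

### 7.3 Truncated SVD with fixed parameters

The uniformity in $d$ in Theorem 1(c) depends on the orthogonality in Lemma 1(a). It can fail if one takes an exact time step and then truncates by successive SVDs.

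Fix a step size $\tau>0$ and a cutoff $\eta\in(0,\frac12)$ below which singular values are discarded. Let $d$ be even, and let every mode have the orthonormal basis $e_0,e_1,e_2$. Put $\ell_i=0$ for even $i$, and for odd $i$ put
$$\ell_i=\alpha\,(e_1e_0^*\otimes e_1e_0^*-e_0e_1^*\otimes e_0e_1^*),$$
with $0<\alpha\le\frac12$ and $\alpha\tau<\eta$. We may then take $J=1$.

For $U_0=(e_0^{\otimes d}+e_2^{\otimes d})/\sqrt2$ and $c=\cos\alpha\tau$, the exact solution is
$$u(\tau)=\tfrac1{\sqrt2}\Big(\big(c\,e_0\otimes e_0+\sin(\alpha\tau)\,e_1\otimes e_1\big)^{\otimes d/2}+e_2^{\otimes d}\Big).$$
Successive SVDs from left to right discard the component $e_1\otimes e_1$ at every odd bond. The result is $(b\,e_0^{\otimes d}+e_2^{\otimes d})/\sqrt2$ with $b\in\{0,c^{d/2}\}$.

The observable $I-e_2e_2^*$ on the first mode has the exact value $\frac12$. Its computed value is at most $c^d$, with or without normalization. So for every step size and cutoff chosen independently of $d$, there is an equation with $J=1$ and initial rank two whose local error after one step tends to $\frac12$ as $d\to\infty$.

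## 8 Conclusion

For nearest-neighbour Schrödinger equations, the tangent space method proposed in [12], with ranks raised according to the residual, approximates local quantities with storage linear in the order. The unbounded curvature of the TT manifolds does not prevent this, because it enters the second derivative of the nuclear norm with a favourable sign.

Our results concern the flow in continuous time. They bound ranks and errors, but not the work of a time integrator, for which a discrete counterpart of Theorem 2 would be needed. We do not claim that the rates in $R$ are optimal. The reflection argument in Lemma 2 uses the nearest-neighbour structure, and the case of long-range interactions remains open.
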